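# Determinant Phases and Tight Lower Bounds for Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the rows of a matrix with $n$ columns are divided between two parties. We show that finding a rank-$k$ approximation whose squared Frobenius error is within a factor $1+\epsilon$ of the optimum takes $\tilde\Omega(nk/\epsilon^{1/3})$ bits of communication when $n\approx k/\epsilon^{1/3}$, however many rounds are used. The exponent $1/3$ is optimal. It follows that a streaming algorithm whose memory is about the size of its answer needs $\tilde\Omega(\epsilon^{-1/3})$ passes. For excess error $\gamma k\|A\|^2$, we obtain the tight bound $\tilde\Theta(\min\{n^2,nk/\sqrt\gamma\})$. Thus Krylov methods are communication-optimal among all algorithms, up to logarithmic factors. The proof uses low-rank approximation to compute the phase of a determinant, and the sharp Hausdorff–Young inequality to show that no short protocol can do so.

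## 1 Introduction

Let $A$ be a real matrix with $n$ columns, and let $A_k$ be its best rank-$k$ approximation, obtained by truncating the singular value decomposition. A *multiplicative* approximation is a subspace $V$ of dimension at most $k$ such that the projection $\pi_V(A)$ of the rows onto $V$ satisfies

$$\|A-\pi_V(A)\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2. \tag{1}$$

Deshpande and Vempala [13] found such a subspace in $O(k\log k)$ passes with $O(n(k/\epsilon+k^2\log k))$ words of memory, and asked whether every algorithm needs $\Omega(k)$ passes. With that much memory the answer is no. After the sketching algorithms of [22, 10], it was shown that one pass over the rows and $O(nk/\epsilon)$ words suffice [15]. For one pass and large $n$, this is essentially optimal [27].

The answer $V$, however, consists of only $nk$ numbers. Can a few more passes bring the memory down to this size? Two passes and $O(nk)+\mathrm{poly}(k/\epsilon)$ words are enough [6], but at high accuracy the second term exceeds $n^2$. In that range the best algorithms known are Krylov methods [21, 2].

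**Theorem 1 ([2]).** *A subspace satisfying (1) can be found, with probability at least $2/3$, from $\tilde O(k/\epsilon^{1/3})$ products of $A$ or $A^T$ with a vector.*

There are strong lower bounds for algorithms that see $A$ only through such products [24, 7, 2, 3, 12, 28], and round lower bounds for algorithms that use linear measurements [19]. A streaming algorithm is under neither restriction. For unrestricted algorithms, quadratic lower bounds are known for approximate null vectors in one pass [11] and for exact problems over finite fields [25]. We know of no earlier multi-pass lower bound for (1), with polynomially small $\epsilon$, that exceeds the size of the answer by more than logarithmic factors.

One difficulty is that the natural hard problems have short certificates. Two parties can check an eigenvector, or the solution of a linear system, by exchanging $O(n)$ numbers. A lower bound must show that finding such a vector is much more expensive than checking it.

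### 1.1 Our Results

Alice and Bob each hold an $n\times n$ integer matrix with entries at most $n^3$ in absolute value, and $A$ consists of the rows of both. A *$b$-bit protocol* uses public coins and any number of rounds, sends at most $b$ bits on every input, and has an output determined by the transcript and the coins. Since the answer has $nk$ entries, we always charge at least $nk$ bits.

**Theorem 2.** *Let $1\le k\le n$, $\gamma>0$ and $b\ge nk$. Suppose that on every input a $b$-bit protocol outputs, with probability at least $2/3$, a subspace $V$ of dimension at most $k$ with*

$$\|A-\pi_V(A)\|_F^2\le\|A-A_k\|_F^2+\gamma k\|A\|^2. \tag{2}$$

*Then $b=\tilde\Omega\left(\min\{n^2,\ nk/\sqrt\gamma\}\right)$.*

This is tight for all $n$, $k$ and $\gamma\le1$ (Proposition 14). For $k=1$, condition (2) asks for a vector whose Rayleigh quotient is at least $1-\gamma$ times the top eigenvalue of $A^TA$. For multiplicative error we get the following.

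**Corollary 3.** *Let $0<\epsilon\le 1$. A protocol with $b\ge nk$ bits that achieves (1) with probability $2/3$ has*

$$b=\tilde\Omega\left(\min\left\{n^2,\ k^{3/2}\sqrt{n/\epsilon}\right\}\right).$$

*The same bound holds for $ps$, for any randomized algorithm that makes $p$ passes over the rows with $s\ge nk$ bits of memory. For $n=\lceil k/\epsilon^{1/3}\rceil$ the bound is $\tilde\Omega(nk/\epsilon^{1/3})$, so memory $\tilde O(nk)$ forces $\tilde\Omega(\epsilon^{-1/3})$ passes.*

Taking $\epsilon=k^{-3}$ gives $\tilde\Omega(k)$ passes. So the lower bound sought in [13] does hold, up to logarithms, at high accuracy and with memory close to the size of the answer. The corollary also shows that for $\epsilon\le(k/n)^3$, no protocol is much better than sending the whole matrix.

Along the way we prove that solving $k$ linear systems with a common $d\times d$ matrix of condition number $O(\kappa)$ takes $\tilde\Omega(\min\{d^2,dk\kappa\})$ bits (Theorem 11).

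The idea is as follows. Alice and Bob hold Gaussian Hermitian matrices $X$ and $Y$ of order $m$. Add to their normalized sum a real shift and an imaginary perturbation of rank $r$. The result has condition number $\tilde O(m/r)$, and the phase of its squared determinant can be read from $r$ linear solves. This phase has a very faint correlation with the oscillating function $e^{i\tau\,\mathrm{tr}(XY)}$. The correlation is nevertheless larger than the output of any short protocol can have.

**Notation.** We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\log$ for the natural logarithm. The letters $c,C$ denote positive absolute constants that may change from line to line. In our results, $\tilde O$ and $\tilde\Omega$ hide fixed powers of the logarithm of the dimension, which is assumed to exceed an absolute constant.

## 2 Lower-Bound Techniques

We first bound the correlation of short protocols with an oscillating function, and then exhibit a function that exceeds the bound. The last subsection passes from many instances to one.

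### 2.1 Fractional Partitions

Let $X$ and $Y$ be independent. A *fractional partition* is a finite family of weights $w_j\ge0$ and measurable functions $f_j,g_j$ with values in $[0,1]$ such that

$$\sum_j w_jf_j(X)g_j(Y)=1\quad\text{almost surely.}$$

Its *cost* is $\log\sum_jw_j$. Given complex labels with $|z_j|\le1$, its *output* is $\psi=\sum_jz_jw_jf_jg_j$. It approximates a function $\varphi$ with *error* $\mathsf E|\psi-\varphi|$. This is a distributional form of the partition bound [18]. The leaves of a deterministic $b$-bit protocol give an example of cost at most $b$.

Work on Gap-Hamming and correlation estimation [8, 23, 16] shows that short protocols learn little about $\langle X,Y\rangle$. We need a version with the correct constant in a Gaussian exponent, and obtain it from the sharp Hausdorff–Young inequality.

**Theorem 4 ([5]).** *Let $q\ge2$, $1/p+1/q=1$, and $\hat g(\xi)=\int_{\mathbb R^N}e^{-2\pi i\langle\xi,y\rangle}g(y)\,dy$. Then*
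$$\|\hat g\|_q\le\left(p^{1/p}/q^{1/q}\right)^{N/2}\|g\|_p.$$

**Lemma 5.** *Let $\theta\ge0$ and $0<\tau\le1/2$. If $X,Y\in\mathbb R^N$ are independent and their Lebesgue densities are at most $(2\pi e)^{-N/2}e^{\theta N/2}$, then*
$$\left|\mathsf E\,e^{i\tau\langle X,Y\rangle}\right|\le\exp\left(-e^{-2\theta}\tau^2N/2\right).$$

*Proof.* Let $f,g$ be the densities and put $q=e^{2\theta}/\tau^2$. By Hölder's inequality,
$$\left|\int f(x)\,\hat g(-\tau x/2\pi)\,dx\right|\le\|f\|_p\,(2\pi/\tau)^{N/q}\,\|\hat g\|_q.$$
A probability density satisfies $\|f\|_p\le\|f\|_\infty^{1/q}$, and $p^{1/p}\le e^{1/q}$. Theorem 4 therefore bounds the right side by
$$\left(\frac{e^{2\theta}}{(2\pi e)^2}\cdot\frac{(2\pi)^2}{\tau^2}\cdot\frac eq\right)^{N/2q}=e^{-N/2q}.\qquad\square$$

**Proposition 6.** *Let $X,Y$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $\psi$ be the output of a fractional partition of cost $S$. For $0<\tau\le1/2$ and $0<\theta\le1$,*
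$$\left|\mathsf E\,\psi\, e^{i\tau\langle X,Y\rangle}\right|\le\exp\left(-e^{-2\theta}\tau^2N/2\right)+2e^{-\theta^2N/16}+e^{S-\theta N/4}.$$

*Proof.* Set every $f_j$ and $g_j$ to zero on the ball $|x|^2<(1-\theta/2)N$. By the chi-square tail bound this ball has Gaussian measure at most $e^{-\theta^2N/16}$, so the expectation changes by at most the second term.

The pieces that now have $\min\{\mathsf Ef_j,\mathsf Eg_j\}<e^{-\theta N/4}$ contribute at most the third term.

For any other piece, the Gaussian law reweighted by $f_j/\mathsf Ef_j$ has density at most
$$(2\pi)^{-N/2}e^{-(1-\theta/2)N/2}e^{\theta N/4}=(2\pi e)^{-N/2}e^{\theta N/2},$$
and likewise for $g_j$. Apply Lemma 5 to each such piece, and use $\sum_jw_j\,\mathsf Ef_j\,\mathsf Eg_j\le1$. $\square$

### 2.2 Determinant Phases

Identify the $m\times m$ Hermitian matrices with $\mathbb R^N$, $N=m^2$, using $\langle X,Y\rangle=\mathrm{tr}(XY)$. Let $X,Y$ be independent standard Gaussians in this space. Then $H=(X+Y)/\sqrt{2m}$ is a GUE matrix whose entries have variance $1/m$. Let $E$ consist of the first $r$ columns of the identity, and define

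$$Z=H+I+iEE^*,\qquad\varphi=\frac{\det Z^*}{\det Z}.$$

Throughout this subsection $r_0\le r\le c_0m$, where $r_0$ is a large constant and $c_0$ is a small one. We put $a=r/m$.

The matrix $Z$ is almost surely invertible, and $|\varphi|=1$. Since $Z^*=Z-2iEE^*$,

$$\varphi=\det(I_r-2iK),\qquad K=E^*Z^{-1}E. \tag{3}$$

Also $K-K^*=E^*(Z^*)^{-1}(Z^*-Z)Z^{-1}E=-2iK^*K$, so $I_r-2iK$ is unitary. In physics it is the scattering matrix of a system with $r$ open channels, and its determinant is known to wind with the eigenvalue count of $H$ (see [14]). This motivates the choice of $\varphi$.

We first check that $Z$ is well conditioned.

**Lemma 7.** *With probability at least $1-C(\log m)e^{-cr}$, we have $\|X\|,\|Y\|\le3\sqrt m$ and $\sigma_{\min}(Z)\ge ca/\log^2m$.*

*Proof.* The bounds on $\|X\|$ and $\|Y\|$ are standard. Let $\eta=c_1a$ for a small constant $c_1$. Let $\Pi_j$ be the spectral projector of $H+I$ for $[-2^j\eta,2^j\eta]$, where $0\le j\le J=\lceil\log_2(1/\eta)\rceil$.

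The number of eigenvalues of $H$ in an interval of length $\ell$ is distributed as a sum of independent Bernoulli variables [17], and has mean at most $Cm\ell$ [1]. By Chernoff's bound, except with probability $Ce^{-cr}$,
$$\operatorname{rank}\Pi_j\le Cc_12^jr\quad\text{for all }j.$$

Condition on the eigenvalues. In the eigenbasis of $H$, the matrix $E$ is distributed as $\Gamma(\Gamma^*\Gamma)^{-1/2}$, with $\Gamma$ an $m\times r$ complex Gaussian matrix. By the standard bounds on extreme singular values [26], the following hold except with probability $C(J+1)e^{-cr}$:

- The singular values of $\Gamma$ lie in $[\sqrt m/2,2\sqrt m]$.
- The rows belonging to $\Pi_j$ form a matrix of norm at most $C\sqrt{2^jr}$.
- The rows belonging to $\Pi_0$ form a wide matrix whose singular values are at least $\sqrt r/2$.

Hence
$$\|\Pi_jE\|^2\le C2^ja,\qquad |E^*\Pi_0x|\ge\tfrac14\sqrt a\,|\Pi_0x|\quad\text{for all }x.$$

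Let $G=(H+I)^{-1}(I-\Pi_0)$, so $\|G\|\le1/\eta$. We have
$$(G^2)^{1/2}\preceq I+\sum_{j=1}^J(2^{j-1}\eta)^{-1}\Pi_j.$$
Thus $\|E^*(G^2)^{1/2}E\|\le\Lambda$ with $\Lambda=C\log m$. It follows that $\|E^*GE\|\le\Lambda$ and $\|GE\|^2\le\Lambda/\eta$.

Let $x$ be a unit vector, and put $v=Zx$, $\sigma=|v|$ and $y=E^*x$. Then $|y|^2=\operatorname{Im}x^*Zx\le\sigma$ and $x-\Pi_0x=G(v-iEy)$. Therefore
$$|x-\Pi_0x|\le\sigma/\eta+\sqrt{\Lambda\sigma/\eta},\qquad |E^*\Pi_0x|\le(1+\Lambda)\sqrt\sigma+\sigma\sqrt{\Lambda/\eta}.$$
Together these give $1\le C\Lambda(\sqrt{\sigma/a}+\sigma/a)$, so $\sigma\ge ca/\Lambda^2$. $\square$

The next proposition is the heart of the argument.

**Proposition 8.** *For $0<\tau\le c$,*
$$\left|\mathsf E\,\varphi\,e^{i\tau\langle X,Y\rangle}\right|\ge e^{-\tau^2N/2}\left(\frac{e^{m\tau/2}}{m}-C\right).$$

*Proof.* For $\operatorname{Re}\beta>0$ define the analytic function
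$$F(\beta)=\beta^{N/2}\,\mathsf E\left[\varphi\,e^{(1-\beta)m\,\mathrm{tr}(H^2)/2}\right].$$
For real $\beta$, this is the mean of $\varphi$ when the entries of $H$ have variance $s=1/(\beta m)$. The vectors $(X\pm Y)/\sqrt2$ are independent standard Gaussians, and $\langle X,Y\rangle$ is half the difference of their squared lengths. Hence
$$\left|\mathsf E\,\varphi\,e^{i\tau\langle X,Y\rangle}\right|=(1+\tau^2)^{-N/2}\,|F(1-i\tau)|.$$
It suffices to show $|F(1-i\tau)|\ge e^{m\tau/2}/m-C$.

*An integral formula.* Formulas of the following kind are familiar from the supersymmetry method [14]. We derive ours directly. Let $\beta$ be real, let $H$ have variance $s$, and let $u,v$ be independent $N(0,s)$ variables. We use two identities. For a polynomial $P$ and $x\in\mathbb C^m$, shifting the Gaussian gives
$$\mathsf E\,e^{ix^*Hx}P(H)=e^{-s|x|^4/2}\,\mathsf EP(H+isxx^*)=\mathsf E\,e^{iu|x|^2}\cdot\mathsf EP(H+isxx^*).$$
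For any matrix $B$,
$$\mathsf E\det(H+B)=\mathsf E\det(B+ivI).$$
Indeed, non-principal minors of $H$ have mean zero. In a principal minor of order $j$ only the perfect matchings contribute, giving mean $\mathsf E(iv)^j$.

Let $D=\operatorname{diag}(d_j)$ with $\operatorname{Re}d_j=1$ and $\operatorname{Im}d_j>0$. Write
$$\frac1{\det(-i(H+D))}=\pi^{-m}\int_{\mathbb C^m}e^{ix^*(H+D)x}\,dx.$$
Multiply by $\det(H+D^*)$ and apply both identities. Expand
$$\det(D^*+ivI+isxx^*)=\det(D^*+ivI)\left(1+is\,x^*(D^*+ivI)^{-1}x\right),$$
and integrate over $x$. All integrals converge absolutely, and the result is
$$\mathsf E\,\frac{\det(H+D^*)}{\det(H+D)}=\mathsf E\left[\prod_j\frac{\bar d_j+iv}{d_j+u}\cdot\left(1-s\sum_j\frac1{(\bar d_j+iv)(d_j+u)}\right)\right].$$

Put $w=iv$. Move the $u$-integral to the line $\operatorname{Im}u=\sqrt3/2$ and the $w$-integral to the line $\operatorname{Re}w=-1/2$. No singularity is crossed. Now let $D\to I+iEE^*$. The ratio on the left has modulus one, so dominated convergence gives

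$$F(\beta)=\frac{\beta m}{2\pi i}\iint e^{m(g(w)-f(u))}\,h(u,w)\,du\,dw, \tag{4}$$

where, with principal logarithms,
$$\begin{aligned}
f(u)&=\beta u^2/2+(1-a)\log(1+u)+a\log(1+i+u),\\
g(w)&=\beta w^2/2+(1-a)\log(1+w)+a\log(1-i+w),\\
h(u,w)&=1-\frac1\beta\left(\frac{1-a}{(1+u)(1+w)}+\frac a{(1+i+u)(1-i+w)}\right).
\end{aligned}$$
Both sides of (4) are analytic for $\operatorname{Re}\beta>0$, so it holds there too.

*Saddle points.* First take $(a,\beta)=(0,1)$, and let $\omega=-\frac12+\frac{\sqrt3}2i$. On the line $u=y-1+\frac{\sqrt3}2i$,
$$\frac{d}{dy}\operatorname{Re}f=\frac{(y-\frac12)(y^2-\frac y2+\frac32)}{y^2+\frac34}.$$
So $\operatorname{Re}f$ has its unique minimum at $u=\omega$. On the line $w=-\frac12+iy$,
$$\operatorname{Re}g=\tfrac12\left(\tfrac14-y^2\right)+\tfrac12\log\left(\tfrac14+y^2\right),$$
whose maxima are at $w=\omega$ and $w=\bar\omega$. All three points are complex critical points, and the second derivatives along the lines have absolute value $3/2$.

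For $(a,\beta)$ in a small fixed neighborhood of $(0,1)$, these points move analytically. Call them $u_*\approx\omega$, $w_+\approx\omega$ and $w_-\approx\bar\omega$, and put $\Psi_\pm=g(w_\pm)-f(u_*)$.

The integral (4) is a sum of three products of one-dimensional integrals. Outside short fixed segments around the saddles, the integrands are smaller by a factor $e^{-cm}$ and decay like Gaussians. Deform each segment, keeping its endpoints, so that it passes through the perturbed saddle. Laplace's method gives, uniformly in the neighborhood,

$$F(\beta)=e^{m\Psi_-}\big(\kappa\,h(u_*,w_-)+O(1/m)\big)+O\left(e^{m\operatorname{Re}\Psi_+}\right), \tag{5}$$

where $|\kappa|=|\beta|\,|f''(u_*)g''(w_-)|^{-1/2}\ge c$. We estimate $\Psi_+$, $\Psi_-$ and $h$ in turn, shrinking the neighborhood if necessary.

When $a=0$ we have $f=g$, so $\Psi_+=0$ for every $\beta$. At $(0,1)$,
$$\operatorname{Re}\partial_a\Psi_+=\log\frac{|1-i+\omega|}{|1+i+\omega|}<0.$$
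Hence $\operatorname{Re}\Psi_+\le0$ for real $a\ge0$, and the last term of (5) is $O(1)$.

When $a$ and $\beta$ are real, $g(\bar u)=\overline{f(u)}$. So $w_-=\bar u_*$ and $\operatorname{Re}\Psi_-=0$. Moreover $\partial_\beta\Psi_-=(w_-^2-u_*^2)/2$, which equals $i\sqrt3/2$ at $(0,1)$. Hence $\operatorname{Re}\Psi_-\ge\tau/2$ at $\beta=1-i\tau$.

Finally, subtracting $g'(w_-)=0$ from $f'(u_*)=0$ gives
$$\beta(u_*-w_-)\,h(u_*,w_-)=\frac{2ia}{(1+i+u_*)(1-i+w_-)}.$$
So $|h(u_*,w_-)|\ge cr/m$. As $r\ge r_0$, the factor multiplying $e^{m\Psi_-}$ in (5) has modulus at least $1/m$. $\square$

**Corollary 9.** *A fractional partition that approximates $\varphi$ with error at most $\exp(-8\log^2m)$ has cost at least $m^2/(128\log^2m)$.*

*Proof.* Let $t=4\log m$, $\tau=t/m$ and $\theta=1/t^2$. Suppose the cost is below $\theta N/8$. Since $m$ is large, Proposition 6 gives
$$\left|\mathsf E\,\psi\, e^{i\tau\langle X,Y\rangle}\right|\le e^{1-t^2/2}+3e^{-t^2}\le3e^{-t^2/2}.$$
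The error is at most $e^{-t^2/2}$, so $|\mathsf E\,\varphi\, e^{i\tau\langle X,Y\rangle}|\le4e^{-t^2/2}$. By Proposition 8 the same quantity is at least $(m-C)e^{-t^2/2}$, a contradiction. $\square$

### 2.3 Fractional Partitions via Direct Sums

A protocol that solves $B$ instances reveals little information about a typical one [9, 4], and low information leads to partition-like objects [20]. The usual conversion has constant error, which is too much for Corollary 9. We therefore halt the protocol when it reveals too much, and start afresh on the conditional distribution, which is again a product.

**Proposition 10.** *Let $\mu$ be a product distribution on pairs $(X,Y)$, let $|\varphi(X,Y)|=1$, and let $\mathcal B$ be a set of bad pairs. Suppose a $b$-bit protocol outputs $B$ numbers in the unit disc. Suppose that on any $B$ pairs outside $\mathcal B$, with probability at least $1-\zeta$, all of them are within $\zeta$ of the corresponding values of $\varphi$. Then for every integer $J\ge1$ there is a fractional partition for $\mu$ with*
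$$\text{cost}\le J\big(8b/B+8+\log(2b+1)\big),\qquad\text{error}\le2^{-J}+J\big(3\zeta+2B\mu(\mathcal B)\big).$$

*Proof.* We describe one stage, for an arbitrary product distribution $\nu$. Draw $B$ pairs independently from $\nu$. The largest of the $B$ errors has mean at most
$$e(\nu)=3\zeta+2B\nu(\mathcal B).$$
Fix the public coins so that this remains true. By independence, some pair has mutual information at most $b/B$ with the transcript. Call this pair $(X,Y)$, and regard the other inputs as private randomness.

Let $p_v>0$ be the probability of reaching node $v$ of the protocol tree. By the rectangle property,
$$\Pr[\text{reach }v\mid X=x,Y=y]=p_vf_v(x)g_v(y),\qquad\mathsf Ef_v=\mathsf Eg_v=1.$$
Only $f_v$ changes when Alice speaks, and only $g_v$ when Bob speaks. At the final node, $\mathsf E\log f_v(X)$ and $\mathsf E\log g_v(Y)$ are nonnegative and their sum is the mutual information.

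Let $s=4(b/B+1)$. Halt at the first node where $f_v(X)>e^s$ or $g_v(Y)>e^s$. To bound the probability of halting, consider the original run. Given $X=x$, it moves from $v$ to a child $v'$ with probability $p_{v'}f_{v'}(x)/(p_vf_v(x))$. So $1/f_v(X)$ is a supermartingale and $\log f_v(X)$ is a submartingale. Stop them when $f_v(X)$ first exceeds $e^s$, or at the end. The stopped logarithm has mean at most $b/B$, and its negative part has mean at most $\mathsf E[1/f_v(X)]\le1$. By Markov's inequality it exceeds $s$ with probability at most $1/4$. The same holds for $g_v$, so the run halts with probability at most $1/2$.

The possible outcomes are "halt at $v$" and "finish at the leaf $v$ without halting". The probability of each, given $(x,y)$, is a function of $x$ times a function of $y$. We write it as $wf(x)g(y)$ with $0\le f,g\le1$.

- For finishing at $v$, take $w=p_ve^{2s}$.
- For halting at $v$ with parent $u$, take $w=p_ue^{2s}$. This works because, if Alice spoke, $p_vf_v\le p_uf_u\le p_ue^s$ and $g_v=g_u\le e^s$. The case of Bob is symmetric.

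These pieces form a fractional partition for $\nu$ of total weight at most $(2b+1)e^{2s}$. Label each finished piece with the protocol's output for $(X,Y)$. The finished pieces contribute error at most $e(\nu)$.

Now start with $\nu=\mu$. For each halted piece $wfg$ of positive mass, let $\nu$ be $\mu$ reweighted by $fg$, and multiply the piece by the partition just constructed for $\nu$. After $J$ stages, give the remaining halted pieces the label $0$. Their mass is at most $2^{-J}$, and the total weight is at most $((2b+1)e^{2s})^J$. In each stage the mass-weighted sum of the values $\nu(\mathcal B)$ is at most $\mu(\mathcal B)$, so the stage adds error at most $e(\mu)$. $\square$

## 3 Lower bounds with unlimited interaction

We now combine these tools, first for linear systems and then for low-rank approximation.

### 3.1 Linear systems

The problem $\mathrm{Lin}(d,k,\delta)$, for $k\le d$ and $0<\delta\le1$, is the following. Alice and Bob hold real $d\times d$ matrices $M_1,M_2$ of norm at most $1$. They are promised that $M=M_1+M_2$ has $\sigma_{\min}(M)\ge\delta$. Both know a $d\times k$ matrix $R$ with $\|R\|\le1$. With probability at least $2/3$ they must output $U$ with $\|MU-R\|\le1/2$.

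**Theorem 11.** *A protocol for $\mathrm{Lin}(d,k,\delta)$ with $b\ge dk$ bits has*
$$b\ge c\,\min\{d^2,\ dk/\delta\}/\log^{18}d.$$

The proof uses iterative refinement in the following form.

**Lemma 12.** *Suppose $\mathrm{Lin}(d,k,\delta)$ has a protocol with $b\ge dk$ bits, where $\delta\ge1/d$. Let $k\le r\le d$ and $\lambda\ge\log d$. For any $d\times r$ matrix $R$ with $\|R\|\le1$, the parties can compute $M^{-1}R$ to within $e^{-\lambda}$ in norm, with probability at least $1-e^{-\lambda}$, using $O(\lambda^2br/k)$ bits.*

*Proof.* Treat the columns in groups of $k$, padding with zeros. For one group, start with $U=0$. By exchanging $M_1U$ and $M_2U$ with $O(\lambda)$ bits per entry, the parties learn a matrix $R'$ within $e^{-5\lambda}$ of $R-MU$. They stop if $\|R'\|\le e^{-4\lambda}$.

Otherwise they run the protocol on $R'/\|R'\|$ and obtain $U'$. They replace $U$ by $U+\|R'\|U'$ provided that $\|U'\|\le2/\delta$ and the new estimated residual has norm at most $\frac34\|R'\|$. Both tests pass whenever the call succeeds, and they keep $\|U\|=O(1/\delta)$.

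By Chernoff's bound, $O(\lambda)$ attempts suffice except with probability $e^{-2\lambda}$. Each costs $O(\lambda b)$ bits. The final error in a group is at most $2e^{-4\lambda}/\delta$, and there are at most $d$ groups. $\square$

*Proof of Theorem 11.* Let $\ell=\log d$. Increasing $\delta$ only makes the problem easier, so assume $\delta\ge k/d$. We may also assume $b\le d^2$ and $\delta\le\ell^{-8}$, since otherwise the bound is immediate. Set
$$m=\left\lfloor\frac{k}{\delta\ell^3}\right\rfloor,\qquad r=\max\{k,\lceil\ell^4\rceil\},\qquad B=\left\lfloor\frac d{2m}\right\rfloor,\qquad\lambda=\lceil\ell^3\rceil.$$
Then $m\ge k\ell^5/2$, $r_0\le r\le c_0m$ and $B\ge d/4m$. Call a pair $(X,Y)$ bad if it violates the conclusion of Lemma 7. Bad pairs have probability at most $e^{-\lambda}$.

Take $B$ pairs $(X_j,Y_j)$ that are not bad, with matrices $Z_j$ as in Section 2.2. Split
$$\frac{Z_j}4=\frac14\left(\frac{X_j}{\sqrt{2m}}+I+iEE^*\right)+\frac14\cdot\frac{Y_j}{\sqrt{2m}}$$
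between Alice and Bob. Both parts have norm at most $1$, and $\sigma_{\min}(Z_j/4)\ge c\delta\ell\ge\delta$. View these as real matrices of order $2m$, place them along a block diagonal, and let Alice pad with an identity block. This is a valid instance $M$.

Let $R$ consist of $B$ copies of $E/\sqrt B$, one in each block. Then $\|R\|=1$, and $M^{-1}R$ lists the matrices $4Z_j^{-1}E/\sqrt B$. Lemma 12 computes it with $b'=O(\ell^{10}b)$ bits.

A perturbation of norm $\xi$ changes the determinant of an $r\times r$ unitary matrix by at most $(1+\xi)^r-1$. So (3) yields all $B$ values $\varphi(X_j,Y_j)$ to within $\zeta=e^{-\lambda/2}$, with probability at least $1-\zeta$. We project these estimates onto the unit disc.

Apply Proposition 10 with $J=\lambda$. The resulting partition has error $e^{-\Omega(\ell^3)}\le\exp(-8\log^2m)$ and cost $O(\ell^3b'/B+\ell^4)$. By Corollary 9 the cost is at least $cm^2/\ell^2$, which is much larger than $\ell^4$. Therefore
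$$b'\ge\frac{cBm^2}{\ell^5}\ge\frac{c\,dm}{\ell^5}\ge\frac{c\,dk}{\delta\ell^8}.$$
Since $b'=O(\ell^{10}b)$, the theorem follows. $\square$

### 3.2 Low-rank approximation

We encode the solutions of $k$ linear systems as a top singular subspace. Condition (2) controls only an average over $k$ directions, so a few of them may be entirely wrong. The parties repair those directions by Chebyshev iteration, at a cost too small to affect the bound.

Let $T_j$ and $\tilde T_j$ be the Chebyshev polynomials of the first and second kinds, and let $G$ be symmetric. The recurrence $y_1=Gy_0+e_0$, $y_{j+1}=2Gy_j-y_{j-1}+e_j$, with rounding errors $e_j$, satisfies

$$y_j=T_j(G)y_0+\sum_{l<j}\tilde T_{j-1-l}(G)e_l,\qquad|\tilde T_l(x)|\le(l+1)\max\{1,|T_l(x)|\}. \tag{6}$$

**Lemma 13.** *In the setting of $\mathrm{Lin}$, let $d\le n$ and $\delta\ge1/n$. For a commonly known $y$ with $|y|\le1$, the parties can find $x$ with $|Mx-y|\le1/n$ using $O(d\delta^{-1}\log^2n)$ bits.*

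*Proof.* The spectrum of $MM^T$ lies in $[\delta^2,4]$. A rescaled Chebyshev polynomial gives a polynomial $q$ of degree $J=O(\delta^{-1}\log n)$ with $|1-tq(t)|\le1/2n$ on this interval. There $|q|\le2/\delta^2$, so its coefficients in the Chebyshev basis of the interval are at most $4/\delta^2$.

Compute $x=M^Tq(MM^T)y$ using the recurrence. Each product with $M$ or $M^T$ requires one vector from each party. By (6), the recurrence amplifies rounding errors by at most $J^2$, so $O(\log n)$ bits per entry suffice. $\square$

The reduction is as follows, with $d=\lfloor(n-k)/2\rfloor$.

> **Linear Systems from Low-Rank Approximation**
>
> Input: an instance $(M_1,M_2,R)$ of $\mathrm{Lin}(d,k,\delta)$.
> Output: a $d\times k$ matrix $U$.
>
> 1. Write $z\in\mathbb R^n$ as $(x,y,u,w)$, with $x,y\in\mathbb R^d$, $u\in\mathbb R^k$, and $w$ the leftover coordinate, if any. Alice and Bob form the symmetric matrices given by
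> $$3z^TW_1z=|M_1x-y-\delta Ru|^2+|w|^2,\qquad3z^TW_2z=|M_2x+y|^2.$$
> 2. Party $j$ rounds the entries of $n^3(I-W_j)^{1/2}$ to integers. They run the protocol for (2) on these matrices. Let $Q$ be an $n\times k$ matrix with orthonormal columns whose range contains the output.
> 3. They exchange $3Q^TW_jQ$, rounded so that both know a symmetric matrix $\hat W$ with $3Q^T(W_1+W_2)Q\preceq\hat W\preceq3Q^T(W_1+W_2)Q+n^{-2}I$. Let $S$ be the span of the eigenvectors of $\hat W$ with eigenvalue at most $(\delta/40)^2$. If $k-\dim S>10^5\gamma k/\delta^2$, they give up.
> 4. For each $(x,y,u,w)\in QS$, set $Uu=x/\delta$.
> 5. On an orthonormal basis of the orthogonal complement of these vectors $u$, define $Uu$ by applying Lemma 13 to $Ru$.

*Proof of Theorem 2.* We may assume $\gamma\ge n^{-2}$, since smaller values do not change the claimed bound. Let
$$\delta=\max\{k/d,\ \sqrt\gamma\,\log^{11}n\}.$$
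If $k>d$ or $\delta>1$, the claim follows from $b\ge nk$. So assume neither holds. Then $d\ge(n-1)/3$.

We have $0\preceq W_j\preceq I$, so Step 2 is well defined. The kernel of $W=W_1+W_2$ is given by $x=\delta M^{-1}Ru$, $y=-M_2x$, $w=0$, and has dimension $k$. The stacked matrix $A$ satisfies
$$\left\|n^{-6}A^TA-(2I-W)\right\|\le4/n^2.$$
Suppose the call in Step 2 succeeds. Then (2) gives $\|AQ\|_F^2\ge\|A_k\|_F^2-\gamma k\|A\|^2$, and hence
$$\operatorname{tr}(Q^TWQ)\le k(3\gamma+8/n^2)\le11\gamma k.$$
So $\operatorname{tr}\hat W\le34\gamma k$, and the parties do not give up in Step 3.

Let $(x,y,u,w)$ be a unit vector in $QS$. Each of $|M_1x-y-\delta Ru|$, $|M_2x+y|$ and $|w|$ is at most $\delta/40$. Therefore
$$|Mx-\delta Ru|\le\delta/20,\qquad|x|\le|u|+1/20,\qquad|y|\le|x|+1/40.$$
Since $|x|+|y|+|u|+|w|\ge1$, it follows that $|u|\ge1/4$. So $u$ determines the vector, Step 4 defines a linear map, and on its domain
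$$|MUu-Ru|\le|u|/5.$$
On the orthogonal complement, Step 5 makes $MU-R$ have norm at most $\sqrt k/n\le1/4$. Hence $\|MU-R\|\le1/2$, and the reduction solves $\mathrm{Lin}(d,k,\delta)$.

Step 3 costs $O(k^2\log n)=O(b\log n)$ bits. Step 5 makes at most $10^5\gamma k/\delta^2$ calls to Lemma 13, at a total cost of
$$O\left(\frac{\gamma k}{\delta^2}\cdot\frac{d\log^2n}\delta\right)=O\left(\frac{dk}{\delta\log^{20}n}\right).$$
Since $\delta\ge k/d$, Theorem 11 says that the whole reduction uses at least $c\,dk/(\delta\log^{18}n)$ bits. Step 5 accounts for a vanishing fraction of this. We conclude that
$$b=\tilde\Omega(dk/\delta)=\tilde\Omega\left(\min\{n^2,\ nk/\sqrt\gamma\}\right).\qquad\square$$

*Proof of Corollary 3.* Since $\|A-A_k\|_F^2\le n\|A\|^2$, condition (1) implies (2) with $\gamma=\epsilon n/k$. This gives the first bound.

A streaming algorithm, whose answer is read from its final memory state, gives a protocol with $2ps$ bits. Alice's rows come first, and the state changes hands twice per pass.

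For $n=\lceil k/\epsilon^{1/3}\rceil$, both terms in the minimum are at least $nk/(\sqrt2\,\epsilon^{1/3})$. $\square$

## 4 Matching upper bounds

We check that Theorem 2 is tight when communication is counted in bits. The method is standard: Chebyshev iteration with deflation.

**Proposition 14.** *For $\gamma\le1$, condition (2) can be achieved with probability $2/3$ using $\tilde O(\min\{n^2,nk/\sqrt\gamma\})$ bits.*

*Proof.* Sending both inputs costs $O(n^2\log n)$ bits, so assume $\gamma\ge n^{-2}$ and $A\ne0$. We choose orthonormal vectors $v_1,\dots,v_k$ in turn. Let $G$ be the compression of $A^TA$ to the orthogonal complement of $v_1,\dots,v_{j-1}$. By interlacing, its top eigenvalue $\lambda$ is at least $\sigma_j(A)^2$. It suffices to find $v_j$ with $v_j^TGv_j\ge\lambda-3\gamma\|A\|^2$, and then to rescale $\gamma$.

Draw a public random unit vector $y_0$ in this complement. With probability at least $1-n^{-2}$, its component along a fixed top eigenvector has absolute value at least $n^{-3}$.

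To *test* a threshold $\theta$, run the recurrence (6) for $G/\theta$ with errors at most $n^{-10}$, for $C\gamma^{-1/2}\log n$ steps. Declare success as soon as $|y_l|>n^2$. A test costs $\tilde O(n/\sqrt\gamma)$ bits.

By (6), the test succeeds if $\lambda\ge(1+\gamma)\theta$. Also by (6), the part of $y_l$ belonging to eigenvalues at most $\theta$ has length at most $2$. So a successful test yields a vector with Rayleigh quotient at least $(1-\gamma)\theta$, and the test fails for $\theta\ge2n^8\ge\|A\|^2$.

If the test fails at $\theta=\gamma$, then $\lambda\le2\gamma\le2\gamma\|A\|^2$ and any unit vector in the complement will do. Otherwise, binary search over the thresholds $\gamma(1+\gamma)^l$ takes $O(\log n)$ tests to find a success at some $\theta$ and a failure at $(1+\gamma)\theta$. The resulting Rayleigh quotient is at least $(1-\gamma)\lambda/(1+\gamma)^2\ge(1-3\gamma)\lambda$. $\square$

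For multiplicative error, each product in Theorem 1 is simulated by exchanging $O(n)$ numbers. This gives a protocol with $\tilde O(nk/\epsilon^{1/3})$ words for every $n$. Up to the word length, the exponent $1/3$ in Corollary 3 is therefore optimal for communication, and $\epsilon\approx(k/n)^3$ is the accuracy at which sending the whole matrix becomes necessary.

## 5 Discussion

The lower bounds apply to streaming, but the matching upper bounds are for communication. Can (1) be achieved in $\tilde O(\epsilon^{-1/3})$ passes with only $\tilde O(nk)$ bits of memory?

For multiplicative error we have determined the communication when $n\le k/\epsilon^{1/3}$, and [6] determines it when $n$ is a large polynomial in $k/\epsilon$. Is the bound $k^{3/2}\sqrt{n/\epsilon}$, plus the size of the answer, correct in between?

We have not tried to optimize the logarithmic factors. Replacing the powers of $\log n$ by powers of $\log(1/\epsilon)$ would make the results meaningful for fixed $\epsilon$ and growing $k$.
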